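# A short proof of concavity for the NLP relaxation of maximum-entropy remote sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The NLP bound of Anstreicher, Fampa, Lee and Williams for maximum-entropy remote sampling maximizes a difference of two log-determinants. Their main theorem says that this difference is concave when its data satisfy $D\succeq C_2\succeq C_1\succ0$, where $D=\operatorname{diag}(d)$, $p_j\ge1$ and $0<d_j\le\exp(p_j-\sqrt{p_j})$. We give a short, self-contained proof under the same hypotheses, using neither matrix derivatives nor Hadamard products. The difference is a sum of logarithms of pivots of a single matrix, and each pivot is a minimum of separable concave functions. The proof also shows that the conditions on $p$ and $d$ are necessary if concavity is to hold for all such $C_1,C_2$.

## 1. Introduction

Let $C$ be the positive-definite covariance matrix of a Gaussian vector indexed by $N\cup T$, where $N=\{1,\dots,n\}$ indexes observable variables and $T$ indexes unobservable targets. Write $C_T[N,N]$ for the covariance matrix of the observable variables given the targets, and $\operatorname{ldet}$ for $\ln\det$. The $s$ observations that reveal the most about the targets solve the Maximum-Entropy Remote-Sampling Problem,

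$$\text{MERSP}:\qquad \max_{S\subset N,\ |S|=s}\ \operatorname{ldet}C[S,S]-\operatorname{ldet}C_T[S,S].$$

Put $C_1:=C[N,N]^{-1}$ and $C_2:=C_T[N,N]^{-1}$, so that $C_2\succeq C_1\succ0$. Up to an additive constant, the objective is $\operatorname{ldet}C_1[\bar S,\bar S]-\operatorname{ldet}C_2[\bar S,\bar S]$, where $\bar S:=N\setminus S$.

Anstreicher et al. [2] relax this objective for general positive-definite $C_1,C_2$. Given positive vectors $d,p\in\mathbb R^n$, they set $D:=\operatorname{diag}(d)$, $X:=\operatorname{diag}(x)$, and

$$f(x):=\operatorname{ldet}M^1(x)-\operatorname{ldet}M^2(x),\qquad M^k(x):=X^{p/2}(C_k-D)X^{p/2}+D^x. \tag{1}$$

At the incidence vector of $\bar S$, the function $f$ equals the discrete objective. Their branch-and-bound computations rest on [2, Theorem 4.1], which states that $f$ is concave on $0<x\le e$ provided that

$$D\succeq C_2\succeq C_1\succ0 \tag{2}$$

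and

$$p_j\ge1,\qquad 0<d_j\le\exp\bigl(p_j-\sqrt{p_j}\bigr),\qquad j\in N. \tag{3}$$

The only earlier proof of this theorem that we know is the original one. The recent hyper-scaled bound of Ponte et al. [9], for example, gets its concavity by quoting it. The proof in [2] has three ingredients:

1. an explicit formula for the Hessian of $\operatorname{ldet}M^k(x)$, and the positive definiteness of $M^k(x)$, both imported from [1];
2. the fact that inversion reverses the semidefinite order;
3. the monotonicity of Hadamard products of positive-semidefinite matrices.

In Section 2, we prove the theorem without the Hessian formula and without the second and third ingredients. Positive definiteness is established along the way, and the only function that we differentiate is $t^pd^{-t}$. In Section 3, we draw two consequences for the choice of parameters.

Two of our steps are borrowed. The first is the exchange of $GG^{\mathsf T}$ for $G^{\mathsf T}G$ inside a determinant. Ponte et al. [8] used it to relate the NLP bound for ordinary maximum-entropy sampling to D-optimal design. Anstreicher et al. [3, Lemma 4 and Theorem 6] used it to prove concavity without a Hessian, for a single log-determinant with $p=e$ and $D=I$ after scaling. That is the closest earlier argument.

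The second is the description of a pivot as a minimum of quadratic forms. This is a classical route to Bergström's inequality and its extension by Fan [6]; see [4, Chapter 2]. A related result, which we do not need, is the convexity of $\operatorname{ldet}(I+VU^{-1})$ in $U\succ0$ for fixed $V\succeq0$ (see [5,7]).

We add two observations. Nested factorizations of $D-C_2$ and $D-C_1$ turn both determinants in (1) into leading minors of one matrix, up to a common factor. Moreover, that matrix depends on $x_j$ only through a scalar function whose convexity is exactly condition (3).

*Notation.* We write $e$ for the all-ones vector and $I$ for an identity matrix of any order. For $V=\operatorname{diag}(v)$ and a vector $u$, the matrix $V^u$ is diagonal with entries $v_j^{u_j}$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order on symmetric matrices. The leading $i\times i$ submatrix of $K$ is $K_{[i]}$, and the $i$th *pivot* of $K\succ0$ is $\det K_{[i]}/\det K_{[i-1]}$.

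## 2. Concavity

In this section, we prove the theorem on the closed cube $0\le x\le e$. For any real matrix $G$, the matrices $GG^{\mathsf T}$ and $G^{\mathsf T}G$ have the same nonzero eigenvalues, with multiplicities. Hence

$$\det(I-GG^{\mathsf T})=\det(I-G^{\mathsf T}G),\qquad I-GG^{\mathsf T}\succ0\iff I-G^{\mathsf T}G\succ0. \tag{4}$$

We need two further elementary facts.

**Lemma 2.1.** *If $K\succ0$ has order $m$ and $2\le i\le m$, then the $i$th pivot of $K$ is the minimum of $u^{\mathsf T}Ku$ over*

$$U_i:=\{u\in\mathbb R^m:\ u_i=1,\ u_l=0\text{ for }l>i\}.$$

**Proof.** Write $K_{[i]}=\begin{pmatrix}Q&b\\ b^{\mathsf T}&c\end{pmatrix}$, and let $v$ consist of the first $i-1$ entries of $u\in U_i$. Then

$$u^{\mathsf T}Ku=(v+Q^{-1}b)^{\mathsf T}Q(v+Q^{-1}b)+c-b^{\mathsf T}Q^{-1}b.$$

The minimum is $c-b^{\mathsf T}Q^{-1}b$, which equals $\det K_{[i]}/\det Q$ by block elimination. $\square$

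**Lemma 2.2.** *Under (3), the function $y_j(t):=t^{p_j}d_j^{-t}$ is convex on $[0,1]$, and $0\le y_j(t)\le t/d_j$ there.*

**Proof.** For $t>0$,

$$y_j''(t)=t^{p_j-2}d_j^{-t}\bigl[(p_j-t\ln d_j)^2-p_j\bigr]. \tag{5}$$

Condition (3) says that the affine function $p_j-t\ln d_j$ is at least $\sqrt{p_j}$ at $t=0$ and at $t=1$. The same then holds in between, so $y_j''\ge0$ on $(0,1]$. By continuity, $y_j$ is convex on $[0,1]$. It therefore lies below its chord, which is $t/d_j$. $\square$

**Theorem 2.3** (cf. [2, Theorem 4.1]). *Assume (2) and (3). Then $M^1(x)$ and $M^2(x)$ are positive definite for $0\le x\le e$, and $f$ is concave on this set.*

**Proof.** Let $r:=\operatorname{rank}(C_2-C_1)$. By (2), we can write $D-C_2=A_2A_2^{\mathsf T}$ and $C_2-C_1=BB^{\mathsf T}$, where $A_2$ is $n\times n$ and $B$ is $n\times r$. Then $A_1:=(A_2\mid B)$ satisfies $D-C_1=A_1A_1^{\mathsf T}$. With $Y:=X^pD^{-x}=\operatorname{diag}(y_1(x_1),\dots,y_n(x_n))$, definition (1) becomes

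$$M^k(x)=D^{x/2}\bigl(I-Y^{1/2}A_kA_k^{\mathsf T}Y^{1/2}\bigr)D^{x/2},\qquad k=1,2. \tag{6}$$

Consider the matrix of order $n+r$

$$K:=I-A_1^{\mathsf T}YA_1,\qquad\text{for which}\qquad K_{[n]}=I-A_2^{\mathsf T}YA_2 .$$

We have $I-D^{-1/2}A_1A_1^{\mathsf T}D^{-1/2}=D^{-1/2}C_1D^{-1/2}\succ0$, so $I-A_1^{\mathsf T}D^{-1}A_1\succ0$ by (4). Lemma 2.2 gives $Y\preceq D^{-1}$, and therefore $K\succ0$.

Now apply (4) to (6), with $G=Y^{1/2}A_k$. Both matrices $M^k(x)$ are positive definite, the factors $\det D^x$ cancel, and

$$f(x)=\operatorname{ldet}K-\operatorname{ldet}K_{[n]}=\sum_{i=n+1}^{n+r}\ln\delta_i(x), \tag{7}$$

where $\delta_i(x)>0$ is the $i$th pivot of $K$. (If $r=0$, the sum is empty.) By Lemma 2.1,

$$\delta_i(x)=\min_{u\in U_i}\Bigl\{u^{\mathsf T}u-\sum_{j\in N}(A_1u)_j^2\,y_j(x_j)\Bigr\}. \tag{8}$$

For each fixed $u$, the expression in braces is concave in $x$, by Lemma 2.2. A minimum of concave functions is concave, and so is the logarithm of a positive concave function. Thus every term of (7) is concave. $\square$

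If $C_2=D$, then $\operatorname{ldet}M^2(x)=\sum_jx_j\ln d_j$ is linear. So the concavity theorem for ordinary maximum-entropy sampling [1, Theorem 2.2] comes out as a special case. The proof also yields a stronger conclusion than concavity of $f$.

**Corollary 2.4.** *Assume (2) and (3), and let $r=\operatorname{rank}(C_2-C_1)\ge1$. Then $\exp(f/r)$ is concave on $0\le x\le e$.*

**Proof.** By (7), $\exp(f/r)$ is the geometric mean of the positive concave functions $\delta_{n+1},\dots,\delta_{n+r}$. The geometric mean is concave and nondecreasing on the positive orthant. $\square$

## 3. Choosing the parameters

In this section, we look more closely at the role of the functions $y_j$. Nothing here is needed for Theorem 2.3. First, (3) cannot be weakened unless the matrices are further restricted.

**Theorem 3.1.** *Let $d$ and $p$ be positive vectors. If $f$ is concave on $0<x\le e$ for every pair $C_1,C_2$ satisfying (2), then (3) holds.*

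**Proof.** Fix $j\in N$ and $0<\varepsilon<d_j$. Take $C_2=D$, and obtain $C_1$ from $D$ by subtracting $\varepsilon$ from the $j$th diagonal entry. Then $f(x)=\ln(1-\varepsilon y_j(x_j))$. As $\varepsilon\to0$, the convex functions $-f/\varepsilon$ converge pointwise to $y_j(x_j)$, so $y_j$ is convex on $(0,1]$.

By (5) and continuity, $(p_j-t\ln d_j)^2\ge p_j$ on $[0,1]$. The function $p_j-t\ln d_j$ is positive at $t=0$ and cannot vanish on $[0,1]$, so it is at least $\sqrt{p_j}$ throughout. Setting $t=0$ and $t=1$ gives (3). $\square$

Next, (7) and (8) show that increasing the values $y_j(x_j)$ can only decrease $f$, as long as $K$ stays positive definite. Since $f$ is maximized to obtain an upper bound, it pays to replace each $y_j$ by its chord. A diagonal rescaling does exactly this. Such rescalings were introduced for the MERSP in [9], and the inequality $y_j(t)\le t/d_j$ occurs in the proof of Lemma 11 there.

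**Theorem 3.2.** *Assume (2) and (3). Define $\bar f$ by (1), with the data $\bar C_k:=D^{-1/2}C_kD^{-1/2}$, $\bar D:=I$ and $\bar p:=e$. Then $\bar f$ is concave and $\bar f\le f$ on $0\le x\le e$, with equality at every $0/1$ vector.*

**Proof.** The new data satisfy (2) and (3), so $\bar f$ is concave. In the proof of Theorem 2.3 for these data, we may use the factors $D^{-1/2}A_2$ and $D^{-1/2}B$. Then $\bar f$ is given by (7) and (8), with $x_j/d_j$ in place of $y_j(x_j)$. By Lemma 2.2, $y_j(x_j)\le x_j/d_j$, and equality holds when $x_j\in\{0,1\}$. $\square$

The scaled relaxations of [2] multiply $C_1$, $C_2$ and $D$ by a common factor $\gamma>0$, which leaves $\bar f$ unchanged. So, for a given $D$ satisfying (2), the bound from $\bar f$ is at least as strong as the bound from any $p$ and $\gamma$ for which the scaled data satisfy (3).
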